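# Space-Filling Verma Constraints: Limits of Testing in Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma constraints reveal causal structure that conditional independences miss, provided the covariance matrix is known exactly. We show that they can be nearly satisfied by all distributions at once. We consider acyclic linear models on $n$ variables, with confounded direct effects allowed and coefficients unrestricted. For large $n$ and $2^{-cn^2}\le\varepsilon\le n^{-2}$, the largest number of independent equality constraints in a model that comes within $\varepsilon$ of *every* correlation matrix is $\Theta(n^2/\log(1/\varepsilon))$. In particular, there is a graph that is false for almost every Gaussian distribution, yet no valid test has appreciable power against any well-conditioned one with fewer than $2^{\Omega(n^2)}$ samples. For graphs identified node by node with auxiliary variables, the optimal distance is $2^{-\Theta(n)}$, attained by a single independence between two auxiliary variables. On a ball of covariance matrices of constant radius, distance $2^{-\Omega(n)}$ is attained even with bounded coefficients and strong instruments.

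## Introduction

A causal model can be checked against observations only because it rules some distributions out. Conditional independences are the most familiar restrictions of this kind. Models with latent confounders also impose other equalities, known as Verma constraints (Verma and Pearl 1991).

Zhang, Chen, and Pearl (2020) brought these constraints into constraint-based discovery for linear models. Their algorithm, LCDI, identifies direct effects, subtracts them to form auxiliary variables (AVs), and looks for independences among the results. Each new independence may remove or orient an edge and so allow further identification. Their analysis takes the exact covariance matrix as input, and it sets aside Verma constraints that are not AV independences. Two improvements suggest themselves: replacing the exact checks by statistical tests, and using the remaining constraints.

This paper establishes a limit on both. It is well known that a constraint is hard to test near the set where it holds. We show that every distribution can be near that set. The equation $\mathrm{Re}(\zeta^{2^m})=0$ illustrates the geometry. It is computed by $m$ squarings, and its solutions form $2^m$ lines in the complex plane. These lines have measure zero, but they pass within $O(2^{-m})$ of every point of the unit disc. Repeated identification with AVs can perform such squarings whatever the covariance matrix is. General graphs can go further, producing on the order of $n^2$ binary choices from $n$ variables.

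In summary, we construct an AV independence whose solutions come within $2^{-\Omega(n)}$ of every correlation matrix, and a general Verma constraint whose solutions come within $2^{-\Omega(n^2)}$. We prove that these exponents are optimal for their respective classes, and we determine the trade-off between distance and number of constraints. Both constructions use very large coefficients. A third, local construction shows that deciding whether one edge is extraneous can take exponentially many samples even when coefficients are bounded and the rest of the graph is known.

## Preliminaries

A *graph* $G$ has $n$ nodes, directed edges that form no cycle, and bidirected edges. A pair joined by both kinds of edge is a *bow* and counts as two edges. The *model* $M(G)$ consists of the matrices
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1},$$
where $\Lambda$ is supported on the directed edges, and $\Omega$ is positive definite with off-diagonal support on the bidirected edges. The model is invariant under rescaling of the variables.

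Write $p=\binom n2$. The *number of constraints* of $G$ is the codimension $n+p-\dim M(G)$. By counting parameters, a graph with $p-k$ edges has at least $k$ constraints. If $k\ge1$, almost no covariance matrix lies in its model.

The AV of a node $y$ is $y^*=y-\sum_x\lambda_{xy}x$ (Chen, Pearl, and Bareinboim 2015). We write $\sigma_{xy\cdot U}$ for a partial covariance. Correlation matrices are positive definite, and the distance between two matrices is their largest entrywise difference unless stated otherwise. Logarithms have base 2. The letters $c,C$ denote positive absolute constants that may change between statements. Proofs are in the Appendix.

## Dense Models

The following definition describes a model that leaves no sizable region uncovered.

**Definition 1.** *A graph $G$ is $\varepsilon$-dense if every correlation matrix is within $\varepsilon$ of a correlation matrix in $M(G)$.*

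The usual constraints are far from dense. One distribution violates all of them by a margin that polynomially many samples can detect.

**Proposition 1.** *If $G$ implies a conditional independence, or if $G$ is bow-free and has a non-adjacent pair, then $G$ is not $\frac1{160n}$-dense.*

## Dense Models from Auxiliary Variables

We first consider graphs in which each node's coefficients are identified with previously constructed AVs as instruments. This is a special case of the method of Chen, Kumor, and Bareinboim (2017), closely related to the half-trek criterion (Foygel, Draisma, and Drton 2012).

**Definition 2.** *A graph is AV-identified if its nodes can be ordered so that each $y$ has a set $Z_y$ of $|Pa(y)|$ earlier nodes such that*

*(i) no bidirected edge joins $y$ to a node of $Z_y$, and*

*(ii) the instrument matrix $(\sigma_{z^*x})_{z\in Z_y,\,x\in Pa(y)}$ is invertible for generic parameters.*

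The equations $\sigma_{z^*y^*}=0$ for $z\in Z_y$ then determine the coefficients into $y$. Every other pair $a,b$ without a bidirected edge gives an AV independence $\sigma_{a^*b^*}=0$. A graph with $p-1$ edges has exactly one such pair.

**Theorem 1.** *For all large $n$, some AV-identified graph with $p-1$ edges is $2^{-cn}$-dense. No AV-identified graph with at least one constraint is $\varepsilon$-dense for $\varepsilon<4^{-n}/(2n^3)$.*

Identification in this graph carries out a computation on one complex number. The covariance matrix is arbitrary, so it inserts unknown constants into every step. We arrange for the harmful multiplicative constants to cancel. A sequence of doublings then makes the additive constants negligible, and a sequence of squarings makes the result rotate rapidly as two covariances vary.

The coefficients become very large in this process, so one might expect bounds on coefficients and instrument strengths to remove the difficulty. The next theorem shows that it persists on an open set.

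**Theorem 2.** *There are constants $c,r,K>0$ with the following property. For all large $n$ there are a matrix $\Sigma_0$ and an AV-identified graph $G$ with $p-1$ edges, at most two parents per node, and AV independence $\sigma_{a^*b^*}=0$, such that every symmetric $\Sigma$ within $r$ of $\Sigma_0$ in operator norm is within $2^{-cn}$ of both*

*(i) a matrix generated by $G$, and*

*(ii) a matrix generated by $G$ with $a\leftrightarrow b$ added, in which the errors of $a$ and $b$ have correlation at least $1/K$.*

*In both cases the coefficients and the norms of the inverse instrument matrices are at most $K$ in magnitude, and the covariance and error covariance matrices have eigenvalues in $[1/K,K]$.*

Deciding between (i) and (ii) is the task of LCDI's rule for extraneous edges, with the rest of the graph supplied as prior knowledge. The two Gaussian distributions have Kullback–Leibler divergence $2^{-\Omega(n)}$. Any method therefore needs $2^{\Omega(n)}$ samples to tell an absent edge from a strong one, and such pairs occur throughout the ball.

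## The Number of Constraints in a Dense Model

We now allow all graphs. The next two theorems are our main result.

**Theorem 3.** *For all large $n$ and all $\varepsilon$ with $2^{-cn^2}\le\varepsilon\le1/n$, there is an $\varepsilon$-dense graph with at most*
$$p-\frac{cn^2}{\log(1/\varepsilon)}$$
*edges.*

**Theorem 4.** *If $G$ has at least $k\ge1$ constraints, then some correlation matrix with least eigenvalue at least $1/2$ has distance at least $125^{-p/k}/(4n)$ from every correlation matrix in $M(G)$.*

Thus, for large $n$ and $2^{-cn^2}\le\varepsilon\le n^{-2}$, the largest number of constraints of an $\varepsilon$-dense graph is $\Theta(n^2/\log(1/\varepsilon))$. The smallest $\varepsilon$ compatible with having any constraint is $2^{-\Theta(n^2)}$.

The graph of Theorem 3 encodes a polynomial system with $2^{\Omega(n^2)}$ nondegenerate real solutions, one for each string of signs. The signs serve as binary digits of numbers that the model compares with the data. Whatever the data are, some string makes every comparison nearly succeed. Spending one node on each sign would yield only $O(n)$ digits. We instead use a constant number of matrix equations, together with a weighting of Strassen (1987) that makes a matrix product approximate an entrywise product.

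## Consequences for Testing and Model Selection

A test of $G$ has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every centered Gaussian distribution in $M(G)$. By continuity, requiring this only for generic parameters gives the same notion. Assuming faithfulness therefore does not affect the following result.

**Corollary 1.** *Let $n$ be large, and consider $N$ independent centered Gaussian samples with $n^3\le N\le2^{cn^2}$.*

*(i) There is a graph with at least $cn^2/\log N$ constraints for which every level-$\alpha$ test has power at most $\alpha+N^{-1/2}$ against every distribution whose correlation matrix has least eigenvalue at least $1/N$.*

*(ii) Every graph with at least $25n^2/\log N$ constraints has a test with level $0.01$ and power at least $0.99$ against some such distribution.*

At any fixed polynomial sample size $N\ge n^3$, one graph can thus impose on the order of $n^2/\log n$ constraints and still escape refutation.

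Score-based discovery is also affected. Define the BIC of a graph with $e$ edges as the supremum of its Gaussian log-likelihood minus $\frac e2\ln N$.

**Corollary 2.** *Let $G$ have only directed edges, and let $Q$ be a clique of $G$ with no parents outside $Q$. Suppose that $N$ is large, $|Q|\ge C\sqrt{\log N}$, the sample covariance matrix is nonsingular, and the sample correlation matrix of $Q$ has least eigenvalue at least $1/N$. Then a graph with fewer edges, depending only on $G$, $Q$ and $N$, has a higher BIC than $G$.*

When bows are allowed and coefficients are unrestricted, BIC therefore needs $2^{\Omega(|Q|^2)}$ samples to select $G$ from well-conditioned data.

## Related Work

Van Ommen and Drton (2022) represented the constraints of half-trek identifiable graphs as determinants. Van Ommen (2024) gave exponential upper bounds on their degrees, and the second half of Theorem 1 uses the same degree recursion. High degree alone does not imply that the real solutions of a constraint are spread out, which is what our constructions establish.

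Uhler et al. (2013) showed that many parameter values of a directed graph nearly satisfy some conditional independence that the graph does not imply. In comparison, our constraint is fixed in advance, and every distribution is close to satisfying it.

Schulman and Srivastava (2016) and Sankararaman, Louis, and Goyal (2019) exhibited ill-conditioned instances of causal identification. Asiaee et al. (2026) proved consistent recovery of sparsest linear representations in fixed dimension, allowing competitors with bows, and gave a lower bound based on weak correlations. These negative results concern particular distributions, whereas Theorems 1 and 3 hold at every correlation matrix.

Shah and Peters (2020) and Gunsilius (2018) proved that certain nonparametric hypotheses admit no test with nontrivial power. Our hypotheses are finite-dimensional, have positive codimension, and become testable at a sample size that we determine up to constants in the exponent.

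Several of our tools are borrowed. Encoding arithmetic by incidences goes back to von Staudt and underlies the theorem of Mnëv (1988). Dörfler et al. (2024) encoded polynomial systems in linear causal models by choosing the covariance matrix, while our encoding must work for all covariance matrices. Piantadosi (2018) used the digits of a parameter to fit arbitrary data. The cell count in Theorem 4 follows Vitushkin's method (see Yomdin and Comte 2004). Proposition 1 is a quantitative relative of the result that equivalent bow-free graphs have the same skeleton (Nowzohour et al. 2017).

## Conclusion

We showed that a linear causal model can impose many equality constraints and still approximate every correlation matrix, and we determined how many up to constant factors. Rewriting a Verma constraint as an AV independence does not give it the statistical behavior of an ordinary independence.

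Our results do not contradict the guarantees stated for LCDI on exact covariances. Nor do they show that LCDI reaches these constraints without prior knowledge. They limit any extension that tests the AV independences of a hypothesized graph or uses all Verma constraints. Whether distance $2^{-\Omega(n^2)}$ is attainable on an open set with bounded coefficients remains open.

## Appendix

### Two-Layer Graphs

Theorems 1 and 3 use the same type of graph.

**Definition 3.** *Let $U=\{0,\dots,d\}$, and let $W$ be a disjoint set of nodes. Each $w\in W$ has a support $S_w\subseteq U$. The set $W$ contains readers $z_0,\dots,z_d$ with $S_{z_u}=\{u\}$. Given a set $F$ of pairs from $W$, the two-layer graph has the edges*

- *$u\to u'$ for all $u<u'$ in $U$;*
- *$u\to w$ for all $u\in U$ and $w\in W$, except $u\to z_u$;*
- *$u\leftrightarrow w$ for all $u\in S_w$;*
- *$v\leftrightarrow w$ for all pairs from $W$ that are not in $F$.*

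Its number of edges is
$$p+\sum_{w\text{ not a reader}}|S_w|-|F|.\tag{1}$$
We can increase $n$ by adding nodes with empty support that belong to no pair of $F$. Below, $e_u$ denotes a coordinate vector.

**Lemma 1.** *Let $0<\delta\le1/(2n)$. Suppose that for all numbers $\gamma_u$ and $\tau_{vw}$ with $\delta^2\le|\gamma_u|\le1/\delta$ and $\delta\le|\tau_{vw}|\le1$, there are vectors $b_w\in\mathbb R^U$, supported on $S_w$, with*
$$b_{z_u}=\gamma_ue_u\quad(u\in U),\qquad|\langle b_v,b_w\rangle-\tau_{vw}|\le\delta\quad(vw\in F).$$
*Then the two-layer graph is $3n\delta$-dense.*

*Proof.* Let $X$ have positive definite covariance $\Sigma$. For $u\in U$, let $\eta_u$ be the residual of $X_u$ on $X_0,\dots,X_{u-1}$, with standard deviation $s_u$. Let $\beta_u$ be the coefficient of $X_u$ in the regression of $X_{z_u}$ on $X_U$. Put $\gamma_u=s_u\beta_u$ and $\tau_{vw}=-\sigma_{vw\cdot U}$.

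Suppose first that vectors as in the statement satisfy $\langle b_v,b_w\rangle=\tau_{vw}$ exactly. With $r_w$ the residual of $X_w$ on $X_U$, define
$$\eta_w=r_w+\sum_ub_{wu}\eta_u/s_u.$$
Then $X_w-\eta_w$ is a linear combination of $X_U$. For $w=z_u$, its coefficient on $X_u$ is $\beta_u-\gamma_u/s_u=0$. Moreover,
$$\mathrm{Cov}(\eta_u,\eta_w)=s_ub_{wu},\qquad\mathrm{Cov}(\eta_v,\eta_w)=\sigma_{vw\cdot U}+\langle b_v,b_w\rangle.$$
So the $\eta$'s are valid error terms for the graph, and $\Sigma$ lies in its model.

Now start from any correlation matrix and make the following changes.

1. Replace $\Sigma$ by $(1-2n\delta)\Sigma+2n\delta I$.
2. Move each $\sigma_{uz_u}$ by at most $\delta$ to obtain $|\beta_u|\ge\delta$. This is possible because $\beta_u$ is affine in that entry with slope $(\Sigma_{UU}^{-1})_{uu}\ge1$.
3. Move each $\sigma_{vw}$, $vw\in F$, by at most $\delta$ to obtain $|\tau_{vw}|\ge\delta$. Such a move changes $\tau_{vw}$ by the opposite amount and affects no other $\tau$ or $\gamma$.

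The least eigenvalue is now at least $n\delta$. Hence $\sqrt\delta\le s_u\le1$, $|\beta_u|\le\delta^{-1/2}$ and $|\tau_{vw}|\le1$, so the hypothesis applies. A further move of at most $\delta$ in each entry indexed by $F$ makes the equations exact and preserves positive definiteness. The total distance is at most $2n\delta+2\delta\le3n\delta$. □

### Proofs for Auxiliary Variables

*Proof of Theorem 1.* We build a two-layer graph with $U=\{0,1,2,3\}$, solving $\langle b_v,b_w\rangle=\tau_{vw}$ as we go. To *pair* two nodes means to put their pair in $F$.

Take numbers $\gamma,\tau$ as in Lemma 1. Call a number *bounded* if its magnitude is at most $\delta^{-C}$, and *moderate* if it and its inverse are bounded. In the construction, $c,c'$ denote bounded numbers that vary between occurrences. Each is obtained from the $\gamma$'s and $\tau$'s by $O(1)$ operations, with division only by moderate numbers. The exponent $C$ is therefore absolute.

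**Registers.** Add a node $o$ with support $\{1,2,3\}$, paired with $z_1,z_2,z_3$. Then $b_o=(0,g_1,g_2,g_3)$ with each $g_u$ moderate. Put $g_0=1$.

A *register* is a node $v$ with $0\in S_v$ that is paired with $z_0$, so that $b_{v0}$ is moderate. Its *contents* are $v_u=g_ub_{vu}/b_{v0}$. Thus $v_0=1$, and $v_u=0$ outside $S_v$. Each remaining coordinate $u$ is filled by one of three instructions.

- *Load.* Pair $v$ with $z_u$. Then $v_u$ is a moderate multiple of $\tau_{vz_u}$.
- *Sum.* If $u$ is the last unfilled coordinate, pair $v$ with $o$. Then $v_1+v_2+v_3=c$.
- *Transfer.* Let $u'$ be a filled coordinate of $v$. Let $v'$ be an earlier register whose support contains $u,u'$, with $v'_{u'}$ moderate. Add a node $w$ with support $\{u,u'\}$, paired with $z_u$, $v'$ and $v$.

In a transfer, put $q_j=b_{wj}/g_j$. The first pair makes $q_u$ moderate. The other two give $v'_u+v'_{u'}q_{u'}/q_u=c$ and $v_u+v_{u'}q_{u'}/q_u=c'$. Hence
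$$v_u=v_{u'}\,\frac{v'_u-c}{v'_{u'}}+c'.\tag{2}$$

**Arithmetic.** With $u'=0$, a transfer copies a coordinate up to a bounded additive constant. A copy followed by a sum moves a value to another coordinate and reverses its sign. The triangle on $\{1,2,3\}$ has walks of both parities between any two vertices, so either sign can be placed in any coordinate. Two copies followed by a sum give minus the sum of two values. Any fixed integer combination of stored values can therefore be computed with $O(1)$ nodes, up to a bounded additive constant.

Regard two stored values as $\zeta=x+iy$. A *doubling stage* computes $2\zeta+c$, with $c$ complex.

A *squaring stage* first forms a register $v'$ with contents $(v'_1,v'_2,v'_3)=(x+c,y+c',\kappa)$, where $\kappa$ is loaded. Three transfers from $v'$ with $u'=3$ then compute $x^2/\kappa$, $y^2/\kappa$ and $xy/\kappa$, each up to an affine function of $(x,y)$. All three use the same $\kappa$. Integer combinations now give
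$$\zeta\mapsto\zeta^2/\kappa+A(\zeta),\tag{3}$$
where $\kappa$ is real and moderate, and $A$ is real-affine with bounded coefficients.

**The graph.** Load the two parts of $\zeta_0$ into a first register. Apply $m$ doubling stages and then $m$ squaring stages. Copy the real part of the result into coordinate 1 of a last register, and add one *extra pair* joining this register to $z_1$. The extra pair requires the real part to equal a bounded constant. The two $\tau$'s that load $\zeta_0$ occur in none of the other constants.

Order the nodes with $U$ first, then the readers, then $o$, and then the registers, placing each transfer node just before the register it fills. Ignoring the extra pair, every non-reader $w\in W$ has exactly $|S_w|$ earlier partners. By (1), the graph has $p-1$ edges.

For such $w$, let $Z_w$ consist of these partners and $U\setminus S_w$. Replacing the parents $u\in U$ by their AVs is an invertible change of basis. So the instrument matrix is invertible exactly when the error covariances between the partners and $S_w$ form an invertible matrix. That matrix is triangular in the order of the instructions, with free parameters on its diagonal. For $u\in U$ and for readers, the parents serve as instruments and give triangular matrices with positive diagonal. The graph is therefore AV-identified.

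**Density.** Choose $M=\delta^{-C}$ so that the following hold.

- The magnitudes of $\zeta_0$, each $\kappa^{\pm1}$, the doubling constants and the final constant are at most $M$.
- Each $A$ has $|A(0)|\le M$ and Lipschitz constant at most $M$.
- Moving $\zeta_0$ by a distance $\rho$ requires moving its two $\tau$'s by at most $M\rho$.

Put $\rho=\delta/(2M)$, and choose $m=O(\log(1/\delta))$ with $2^m\rho\ge1000M^2$.

The doubling stages output $w_0=2^m(\zeta_0-\zeta_*)$ for some fixed $\zeta_*$ with $|\zeta_*|\le M$. Move $\zeta_0$ by at most $\rho$ so that $\rho\le|\zeta_0-\zeta_*|\le2M$. Then rotate it about $\zeta_*$ through an angle $\theta\in[0,\rho/(2M)]$. Altogether the two $\tau$'s move by at most $\delta$.

Let $w_j$ be the value after $j$ squaring stages, and let a dot denote $d/d\theta$. We have $|w_0|\ge1000M^2$ and $\dot w_0/w_0=i$. By (3) and induction,
$$w_{j+1}=\frac{w_j^2}{\kappa}(1+h_j),\qquad\dot w_{j+1}=\frac{2w_j\dot w_j}{\kappa}(1+h_j'),$$
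where $|h_j|\le2M^2/|w_j|$ and $|h'_j|\le M^2/(2|w_j|)$. In particular, $|w_{j+1}|\ge2|w_j|$. Hence
$$\frac{\dot w_m}{w_m}=2^mi\prod_{j<m}(1+h_j''),\qquad\sum_j|h_j''|\le\sum_j\frac{3M^2}{|w_j|}\le0.006.$$
The argument of $w_m$ increases at rate at least $2^{m-1}$, and so by more than $2\pi$ in total. Thus $w_m$ crosses both halves of the real axis with modulus greater than $M$. By continuity, the equation of the extra pair holds for some $\theta$.

Lemma 1 shows that the graph is $3n\delta$-dense. It needs only $O(\log(1/\delta))$ nodes, so we may take $\delta=2^{-\Omega(n)}$.

**The converse.** Let $G$ be AV-identified. By Cramer's rule, the coefficient vector of $y^*$ is proportional to a vector of polynomials in $\Sigma$ of degree at most $D_y=\sum_{z\in Z_y}(1+D_z)$. For the $j$th node, induction gives $1+D_y\le2^{j-1}$. Each AV independence thus yields a polynomial of degree at most $D=2^n$ that vanishes on $M(G)$.

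If all these polynomials vanished on all correlation matrices, the identification formulas would represent a generic correlation matrix in $G$. So if $G$ has a constraint, one of them, $f$, is nonzero as a polynomial in the $p$ correlations.

Let $x$ maximize $|f|$ on $[-\frac1{2n},\frac1{2n}]^p$, a cube of correlation matrices. Markov's inequality for polynomials states that $\max|g'|\le D^2\max|g|$ on $[-1,1]$ when $\deg g\le D$. Each partial derivative of $f$ is therefore at most $2nD^2|f(x)|$ in magnitude on the cube. Since $2np<n^3$, a subcube of side $1/(n^3D^2)$ containing $x$ has no zero of $f$. Its center proves the claim. □

*Proof of Theorem 2.* The graph consists of a parentless node $b$ and a sequence of *gates*. Each gate is a node with one or two parents. These parents have no parents and no other children. Every pair of nodes has a bidirected edge, except for each gate with each of its instruments, and for one pair $a,b$ chosen below. The graph thus has $p-1$ edges. Additional parentless nodes can be used to reach any large $n$.

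For distinct gates $y,z$, the covariance $\sigma_{z^*y^*}$ depends on $\Sigma$ only through the block between $\{z\}\cup Pa(z)$ and $\{y\}\cup Pa(y)$. By choosing this block of $\Sigma_0$, we can make $\sigma_{z^*y^*}$ any function that is affine in the coefficients of $y$ and affine in those of $z$. We use two kinds of gate, each with a distinguished coefficient $\beta_y$.

- A *copy gate* has one parent, one instrument $z$, and the equation $\beta_y-\beta_z=0$.
- An *arithmetic gate* has coefficients $\alpha_y,\beta_y$, distinct instruments $z,z'$, and the equations $\alpha_y-\beta_z=0$ and $\beta_y-\phi(\alpha_y,\beta_{z'})=0$. Here $\phi$ is any function affine in each argument.

At $\Sigma_0$, all instrument matrices are triangular with diagonal entries $\pm1$. A fixed number of gates computes the polynomial map
$$f(\zeta)=\zeta^2(2-|\zeta|^2)$$
of $\mathbb C=\mathbb R^2$. End this *stage* with two copy gates, and concatenate $m=\Theta(n)$ stages, each reading only the two final gates of its predecessor.

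The input $\zeta_0$ is held by two one-parent gates with instrument $b$. For such a gate $y$ with parent $x$, we have $\beta_y=\sigma_{by}/\sigma_{bx}$. At $\Sigma_0$, set both denominators to 1 and $\zeta_0=1$. Let $a$ be the gate holding $\mathrm{Re}\,\zeta_m$, and choose its block with $b$ so that $\sigma_{a^*b}=\beta_a$.

Set all other off-diagonal entries of $\Sigma_0$ to zero. Each row has $O(1)$ nonzero entries, each of size $O(1)$. A large constant on the diagonal therefore puts the eigenvalues between two positive constants. The diagonal enters none of the equations.

In polar coordinates, $f$ is $(\rho,\theta)\mapsto(1-(1-\rho^2)^2,\,2\theta)$. On the annulus $|\rho-1|\le1/20$, the new radius is within $0.011$ of 1, and its derivative in $\rho$ has magnitude below $1/2$. So every map sufficiently $C^1$-close to $f$ has two properties:

- it maps the annulus into itself;
- it maps a tangent vector with $|d\rho|\le d\theta$ to one with $|d\rho'|\le d\theta'$ and $d\theta'\ge\frac32d\theta$.

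Each stage depends smoothly on its input and on $O(1)$ entries of $\Sigma$. By compactness, there is a constant $r$ such that every stage has both properties whenever $\|\Sigma-\Sigma_0\|_{\rm op}\le r$. For inputs in the annulus, its coefficients and inverse instrument matrices are also bounded by constants. Decrease $r$ so that $\zeta_0$ lies in the annulus, $|\sigma_{a^*b}-\mathrm{Re}\,\zeta_m|\le1/4$, and the eigenvalues of $\Sigma$ stay bounded away from zero.

Given such a $\Sigma$, vary the two input entries $\sigma_{by}$ to rotate $\zeta_0$ through the angle $2\pi(2/3)^m$. This moves $\Sigma$ by $O((2/3)^m)$ and changes no stage map. The point $\zeta_m$ makes a full turn in the annulus. So $\sigma_{a^*b}$ takes both the value 0 and a value above $1/2$.

At these two matrices, $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$ has the zeros required by (i) and (ii), respectively. The matrix $I-\Lambda$ is block diagonal, with bounded unit triangular blocks of size at most three. This gives the eigenvalue bounds for $\Omega$ and hence the correlation bound in (ii). □

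### Proof of the General Construction

We consider polynomial systems with equally many equations and unknowns. A real solution is *regular* if its Jacobian is invertible.

We often *extend* a system by adding unknowns and equally many equations that determine them from the old unknowns, with invertible Jacobian in the new unknowns. The old equations may then be rewritten using the new unknowns. By the chain rule, regular solutions extend to regular solutions.

**Definition 4.** *A product system consists of matrices $L,R$, whose entries are $0$, $\pm1$ or distinct unknowns, and equations $(LR)_{ij}=0$ at as many positions as there are unknowns. Its size is the sum of the three dimensions of the product.*

**Lemma 2.** *Suppose a product system of size $q$ has $k+1$ unknown entries of $L$, called outputs, such that every point of $[-\delta^{-2},\delta^{-2}]^{k+1}$ is within $\delta^2/2$, coordinatewise, of the outputs of a regular solution. If $n\ge Cq$ and $\delta\le1/(2n)$, then there is a $3n\delta$-dense graph on $n$ nodes with $p-k$ edges.*

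*Proof.* By *rows* we mean rows of $L$, and by *columns* we mean columns of $R$. We first extend the system in three steps, keeping its size $O(q)$.

1. Add an inner index $\omega$ at which every row has 1 and every column has 0. For each old inner index $u$, add the column $e_u+e_\omega$. Replace each entry $L_{iu}=-1$ by an unknown, and require row $i$ to be orthogonal to this column. Remove the entries $-1$ of $R$ symmetrically.
2. Add an inner index at which every row and column has 1. The equations now read $(LR)_{ij}=1$.
3. Let the inner indices be $1,\dots,d$. Append rows $r_u=e_u$ and columns $c_u=e_u$. Replace each constant $L_{iu}=1$, including those in the new rows, by an unknown with the equation $(LR)_{ic_u}=1$. Replace each constant $R_{uj}=1$ outside the new columns by an unknown with the equation $(LR)_{r_uj}=1$.

The only nonzero constants left are the $d$ ones in the columns $c_u$. Let there be $\nu$ unknowns, $n_L$ rows and $n_R$ columns.

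Form a two-layer graph with $U=\{0,\dots,d\}$. Besides the readers, $W$ contains a node $o$ with support $\{0\}$ and one node for each row and each column. The support of a row or column consists of 0 and the positions of its entries other than the constant 0. The set $F$ contains

- $\{i,j\}$ for each equation;
- $\{i,z_0\}$ for each row and $\{o,j\}$ for each column;
- $\{r_u,z_u\}$ for $1\le u\le d$;
- $\{i,z_u\}$ for each output $L_{iu}$.

The supports of the non-readers have total size $n_L+n_R+\nu+d+1$, while $|F|=\nu+n_L+n_R+d+k+1$. By (1), there are $p-k$ edges.

Take $\gamma,\tau$ as in Lemma 1, and write $\ell_i=\tau_{iz_0}$. For each output put $\mu_{iu}=\ell_i\tau_{r_uz_u}/\ell_{r_u}$, so that $\delta^2\le|\mu_{iu}|\le1/\delta$. Choose a regular solution $(L^\circ,R^\circ)$ with
$$|L^\circ_{iu}-\tau_{iz_u}/\mu_{iu}|\le\delta^2/2$$
at every output. By the inverse function theorem, for small $\beta\ne0$ the equations
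$$(LR)_{ij}=1-\frac{\beta\,\tau_{ij}}{\ell_i\tau_{oj}}$$
have a solution that tends to $(L^\circ,R^\circ)$ as $\beta\to0$. Put $g_u=\tau_{r_uz_u}/(\ell_{r_u}L_{r_uu})$ and
$$b_i=\ell_i\,(1,g_1L_{i1},\dots,g_dL_{id}),\qquad b_j=\frac{\tau_{oj}}\beta\Big(1,-\frac{R_{1j}}{g_1},\dots,-\frac{R_{dj}}{g_d}\Big),$$
with $b_o=\beta e_0$ and $b_{z_u}=e_u$.

The first three kinds of pair have inner product exactly $\tau$. For an output pair, the inner product tends to $\mu_{iu}L^\circ_{iu}$, because $L^\circ_{r_uu}=1$. This limit is within $\delta/2$ of $\tau_{iz_u}$, so the error is at most $\delta$ for small $\beta$.

Finally, multiply coordinate $u$ of all columns and readers by $\gamma_u$, and divide coordinate $u$ of all rows and of $o$ by $\gamma_u$. This preserves every inner product indexed by $F$ and gives $b_{z_u}=\gamma_ue_u$. Lemma 1 applies. □

**Definition 5.** *A matrix system of order $q$ has unknown $q\times q$ matrices with prescribed supports. Each equation requires a signed sum of products of unknown matrices and constant $\{0,\pm1\}$-matrices to vanish at prescribed positions. There are equally many scalar equations and scalar unknowns. The length is the total number of occurrences of matrices.*

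**Lemma 3.** *A matrix system of order $q$ and length $O(1)$ extends to a product system of size $O(q)$ in which all the original unknowns are entries of $L$.*

*Proof.* Introduce unknown matrices for partial products and copies. We may then assume that each equation $e$ has the form $\sum_{h\in e}A_hB_h=0$, where each factor is a constant or an unknown and no unknown occurs twice in one equation. Terms of different equations have different labels $h$.

All blocks below are $q\times q$, and unspecified blocks are zero. Use inner blocks $[X,1]$ and $[X,2]$ for each unknown $X$, and $[h]$ for each term. Define block rows $\rho$ and block columns $\kappa$ as follows.

- $\rho_X$ has $X$ at $[X,1]$, $I$ at $[X,2]$, and $-I$ at each $[h]$ with $B_h=X$.
- $\kappa_X$ has $I$ at $[X,1]$, a new unknown $\hat X$ at $[X,2]$, and $I$ at each $[h]$ with $A_h=X$.
- For $h\in e$, the row $\rho_e$ has $A_h$ at $[h]$ if $A_h$ is constant. If $A_h=X$, it has a new unknown $A'_h$ at $[h]$ and $I$ at $[X,2]$.
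- For $h\in e$, the column $\kappa_e$ has $B_h$ at $[h]$ if $B_h$ is constant. If $B_h=X$, it has a new unknown $B'_h$ at $[h]$ and $I$ at $[X,1]$.

Each new unknown has the support of the corresponding $X$. On that support, impose
$$\rho_X\kappa_X=X+\hat X=0,$$
$$\rho_e\kappa_X=A_h'+\hat X=0\quad\text{if }A_h=X,\ h\in e,$$
$$\rho_X\kappa_e=X-B'_h=0\quad\text{if }B_h=X,\ h\in e.$$
These equations determine the new unknowns and give $A'_h=A_h$ and $B'_h=B_h$. Then $\rho_e\kappa_e=\sum_{h\in e}A_hB_h$, which we require to vanish at the positions prescribed by $e$. □

**Lemma 4.** *Let $s,m$ be powers of two with $s$ large and $\log s\le m\le s^2$, and let $0\le a\le m$ be an integer. There is a matrix system of order $O(s)$ and length $O(1)$ with $s^2/m$ output entries such that every point of $[-2^a,2^a]^{s^2/m}$ is within $2^{a+2-m}$, coordinatewise, of the outputs of a regular solution. The implied constants are absolute.*

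*Proof.* Indices start at 0, and matrices are padded with zeros to a common order. We can restrict a matrix expression to any set of positions by introducing an unknown with that support and equating the two there. Apart from equations (5) below, every step defines new entries from earlier ones and so preserves regularity.

**Constants.** Consider a list $x_0=2$, $x_1=1/2$, $x_l=x_{i(l)}x_{j(l)}$ of length $O(s)$, where $i(l),j(l)<l$. It can be stored in a diagonal unknown $D$ with $O(1)$ equations. The first two entries satisfy $x_0=1+1$ and $x_1+x_1=1$. For the other entries, use a second diagonal unknown $D'$ and impose
$$D'\mathbf 1=AD\mathbf 1,\qquad D\mathbf 1=D'BD\mathbf 1.$$
Here $\mathbf 1$ is the all-ones column, and the 0–1 matrices $A,B$ select entries $i(l),j(l)$. One more equation of the first type defines any diagonal matrix whose entries come from the list.

Put $t=2^{-2^s}$ and $\ell=\min(m,s)$. Repeated squaring gives $t^{\pm1}$ in $2s$ steps. A list of length $O(s)$ can then include

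- $t^{\pm i}$ for $i\le4s$, and $t^{i^2}$ and $t^{2i}/2$ for $i<2s$;
- $2^{-s}$ and $2^a$;
- the $s$ numbers $t^{2j_02^h}$, where $j_0<s$ is a multiple of $\ell$ and $h<\ell$.

Define $V_{il}=t^{-2il}$ for $i,l<2s$ by $V_{i0}=1$ and $V_{i,l+1}=t^{-2i}V_{il}$. This is one matrix equation involving a diagonal matrix and a shift.

Let $\Delta=\mathrm{diag}(t^{i^2})$. Let $P^0$ be the restriction of $\Delta V\Delta$ to the positions $(i,i+j)$, and $Q^0$ the restriction of $V\Delta$ to the positions $(i+j,j)$, where $0\le i,j<s$. On these supports,
$$P^0_{il}=t^{(l-i)^2},\qquad Q^0_{lj}=t^{j^2-2lj}.$$

**Signs.** Introduce unknowns $P,Q$ with the same supports. Write $P_{i,i+j}=x_{ij}P^0_{i,i+j}$ and $Q_{i+j,j}=y_{ij}Q^0_{i+j,j}$. The identity $(l-i)^2+j^2-2lj+2ij=(l-i-j)^2$, which is Strassen's weighting, gives
$$t^{2ij}(PQ)_{ij}=\sum_ht^{h^2}x_{i,j+h}\,y_{i+h,j},\tag{4}$$
where terms with an index outside $\{0,\dots,s-1\}$ are omitted. For $0\le i,j<s$, impose
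$$(PQ^0)_{ij}=(P^0Q)_{ij},\qquad(PQ)_{ij}=(P^0Q^0)_{ij}.\tag{5}$$
After multiplication by $t^{2ij}$, these equations read
$$x_{ij}-y_{ij}+O(t)=0,\qquad x_{ij}y_{ij}-1+O(t)=0.$$
Since $\sum_{h\ne0}t^{h^2}\le3t$, the error terms and their Jacobian are $O(t)$ in the maximum norm and its induced operator norm. The constants are absolute on the region $|x_{ij}|,|y_{ij}|\le2$.

Write this system as $\Phi(z)=0$ with $z=(x,y)$, and fix any $\xi\in\{\pm1\}^{s\times s}$. Without the error terms, $(\xi,\xi)$ is a solution. Its Jacobian $J$ has diagonal blocks
$$\begin{pmatrix}1&-1\\\xi_{ij}&\xi_{ij}\end{pmatrix},$$
so $\|J^{-1}\|=1$. On the ball of radius $1/8$ about $(\xi,\xi)$, the map $z\mapsto z-J^{-1}\Phi(z)$ has derivative of norm at most $1/4+O(t)\le1/2$. It moves the center by $O(t)$. By the contraction principle, (5) has a solution within $O(t)$ of $(\xi,\xi)$, and the derivative bound shows that it is regular. At this solution, $Z=PQ^0$ satisfies
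$$t^{2ij}Z_{ij}=\xi_{ij}+O(t).$$

**Outputs.** Split each row of the $s\times s$ array into segments of length $\ell$. Define
$$Y_{ij}=Z_{ij}+\tfrac12t^{2i}\,Y_{i,j+1},$$
omitting the last term at the end of a segment. This is one matrix equation, using a shift with breaks between segments. If a segment starts at $j_0$, then
$$t^{2ij_0}Y_{ij_0}=\sum_{h<\ell}2^{-h}\xi_{i,j_0+h}+O(t).\tag{6}$$

To supply the factor $t^{2ij_0}$, pass $Y_{ij_0}$ from left to right along its segment. At position $j_0+h$, multiply by $t^{2j_02^h}$ if binary digit $h$ of $i$ is 1, and otherwise leave the value unchanged.

This also takes $O(1)$ matrix equations. Let $T'=YE+TS$, where $E$ selects the first column of each segment and $S$ shifts right within segments. Require $T=T'D''$ at the positions where the digit is 1, and $T=T'$ at the others. The diagonal matrix $D''$ has entry $t^{2j_02^h}$ at $j_0+h$. Since $\ell\ge\log s$, all digits of $i$ are used, and the last entry of $T$ in the segment equals (6).

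If $m>s$, each segment is a whole row. Combine these values in groups of $m/s$ consecutive rows by $H_i=T_{i,s-1}+2^{-s}H_{i+1}$, omitting the last term at the end of a group.

In either case we obtain $s^2/m$ entries of the form $\sum_{h<m}2^{-h}\xi_h+O(t)$, using disjoint sets of signs. Each sum ranges over all odd multiples of $2^{1-m}$ in $(-2,2)$. The error $O(t)$ is at most $2^{1-m}$, because $m\le s^2$ and $s$ is large. Multiplying by $2^a$ gives the outputs. □

*Proof of Theorem 3.* Let $\delta$ be a power of two with $\varepsilon/(6n)<\delta\le\varepsilon/(3n)$. Define $a$ by $2^a=\delta^{-2}$, and let $m$ be the least power of two with $m\ge2a+3$. Then $2^{a+2-m}\le\delta^2/2$. Since $\varepsilon\le1/n$, we also have $\log n\le m\le30\log(1/\varepsilon)$.

Applying Lemmas 4, 3 and 2 in turn requires at most $Cs$ nodes. Let $s$ be the largest power of two with $Cs\le n$, so that $s\ge c_1n$ for an absolute constant $c_1>0$. Put $c=c_1^2/60$. The assumption $\log(1/\varepsilon)\le cn^2$ gives
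$$\frac{s^2}m\ge\frac{2cn^2}{\log(1/\varepsilon)}\ge2.$$
The lemmas therefore apply. They give an $\varepsilon$-dense graph with $p-k$ edges, where $k=s^2/m-1\ge cn^2/\log(1/\varepsilon)$. □

### Proofs of the Limits on Density

*Proof of Theorem 4.* Identify symmetric matrices with unit diagonal with points of $\mathbb R^p$. Let $A$ be the set of those $\Sigma$ for which some $\Lambda$ supported on $G$ satisfies
$$[(I-\Lambda)^T\Sigma(I-\Lambda)]_{ij}=0$$
for all $i\ne j$ without a bidirected edge. Its positive definite points are the correlation matrices in $M(G)$. By invariance under rescaling, they form a set of dimension at most $p-k$.

Milnor (1964) proved that a subset of $\mathbb R^\nu$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{\nu-1}$ connected components. The intersection of $A$ with an affine subspace is a projection of such a set, with $D=3$ and $\nu\le2p$. It therefore has at most $25^p$ components.

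Divide a slight translate of $[-\frac1{2n},\frac1{2n}]^p$ into $q^p$ equal closed cells. For a small enough translation, all its matrices have least eigenvalue at least $1/2$. A face of dimension $j<k$ fixes more than $p-k$ coordinates, and the projection of the positive definite part of $A$ onto these coordinates has measure zero. We can thus choose the translation so that no such face meets $A$.

For each cell meeting $A$, choose a face of least dimension $j$ that meets $A$, counting the cell as one of its faces. Then $j\ge k$, and $A$ misses the relative boundary of the face. So the face contains an entire component of the intersection of $A$ with its affine span, lying in its relative interior.

There are $\binom pj(q+1)^{p-j}$ such spans, and each $j$-dimensional face belongs to at most $2^{p-j}$ cells. The number of cells meeting $A$ is therefore at most
$$25^p\sum_{j\ge k}\binom pj(4q)^{p-j}\le125^pq^{p-k}.$$
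For $q=\lfloor125^{p/k}\rfloor+1$, this is less than $q^p$. The center of a cell missing $A$ has distance at least $1/(2nq)\ge125^{-p/k}/(4n)$ from $A$. □

*Proof of Proposition 1.* Put $\eta=1/(40n)$. It suffices to show that $M(G)$ contains no correlation matrix whose off-diagonal entries all lie in $[\eta/2,\eta]$. For such a matrix, $\sigma_{ab\cdot S}\ge\eta/2-2n\eta^2>0$, which settles the first case.

Suppose the matrix lies in a bow-free model. We show in topological order that all coefficients have magnitude at most $2\eta$. If this holds for the edges into $u$, then

- $\sigma_{u^*u}\ge1-\eta$;
- $|\sigma_{u^*w}|\le4\eta$ for $w\ne u$;
- $|\sigma_{u^*w}-\sigma_{uw}|\le2n\eta^2$ for $w\notin Pa(u)\cup\{u\}$.

Let $u$ be a parent of $v$ that maximizes $|\lambda_{uv}|$. There is no bow, so $\sigma_{u^*v}=\sum_w\lambda_{wv}\sigma_{u^*w}$. Hence $(1-4n\eta)|\lambda_{uv}|\le\eta+2n\eta^2$, which completes the induction.

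For a non-adjacent pair $a,b$, these bounds give $\sigma_{a^*b^*}\ge\eta/2-10n\eta^2>0$, a contradiction. □

### Proofs of the Statistical Consequences

Let $\Sigma$ be a correlation matrix of order $n\le N$ with least eigenvalue at least $1/N$, and let $\Sigma'$ be within $N^{-3}$ of it. Then $E=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ has Frobenius norm at most $1/N$. Summing over the eigenvalues $x$ of $E$ gives
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)=\frac12\sum_x\Big(\ln(1+x)-\frac x{1+x}\Big)\le\sum_xx^2\le N^{-2}.\tag{7}$$

*Proof of Corollary 1.* For (i), apply Theorem 3 with $\varepsilon=N^{-3}$. By (7) and rescaling, each alternative has a counterpart in the model whose $N$-sample divergence from it is at most $1/N$. By Pinsker's inequality, the two rejection probabilities differ by at most $N^{-1/2}$.

For (ii), Theorem 4 gives a correlation matrix $\Sigma$ whose distance from the correlation matrices of the model is at least $\rho=N^{-0.14}/(4n)\ge N^{-0.48}/4$. Reject when the sample correlation matrix is at distance less than $\rho/2$ from $\Sigma$. By chi-square tail bounds and a union bound, all sample correlations have error $O(\sqrt{(\log n)/N})$ with probability at least $0.99$, uniformly over Gaussian distributions. This error is less than $\rho/2$ for large $n$, which gives both the level and the power. □

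*Proof of Corollary 2.* Nonsingularity of the sample covariance implies $|Q|\le N$. For a large enough constant $C$, Theorem 3 gives an $N^{-3}$-dense graph on $Q$ with fewer than $\binom{|Q|}2$ edges. Substitute it for the clique.

In both graphs, the likelihood is the product of the marginal likelihood of $Q$ and the same conditional factors for the other nodes, with separate parameters. The clique fits the sample covariance of $Q$ exactly. By (7), applied to the sample correlation matrix, the replacement loses at most $1/N$ in log-likelihood. It saves at least $\frac12\ln N$ in penalty. □
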